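# How Small Is a Hole in the Metric Realization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of UMAP rests on Spivak's metric realization, which glues simplices of prescribed sizes into a metric space. Wegmann recently repaired this functor by giving the simplices the $\ell_1$ metric. We ask whether the sizes of the simplices control the sizes of the holes. For a Kan complex with finitely many non-zero homotopy groups and all simplices of size 1, we determine the infimum of the Lipschitz constants in every homotopy class of maps from a compact length space into the realization. It depends only on the induced map of fundamental groups, and it vanishes exactly when the image of that map is amenable. Thus all higher homotopy classes can be made arbitrarily small, while the constant for a closed hyperbolic surface is $2/\pi$.

## 1 Introduction

McInnes et al. [12] motivate the UMAP algorithm with a functor from a draft by Spivak [15], the metric realization. It turns the membership strength of each simplex of a fuzzy simplicial set into a size and glues the resulting metric simplices. In 2026, Wegmann [17] observed that Spivak's Euclidean simplices do not give a functor, because the degeneracy maps expand distances. He showed that $\ell_1$ simplices do, and he described the glued space explicitly.

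With this description, one can ask whether the realization transmits scale. *If every simplex has size 1, how small can a homotopically non-trivial map into the realization be?*

It can be much smaller than a simplex. In the nerve of the group $\mathbb Z$, the $n$-simplex $(1,\dots,1)$ has equal first and last faces. The segment between their barycenters is a loop of length $2/n$ that generates the fundamental group.

Our goal is to determine the extent of this effect. Let $R(S)$ be the metric realization of a connected simplicial set $S$ with all sizes equal to 1, and let $G=\pi_1S$. A map $f$ from a compact length space $P$ to $|S|$ determines a $G$-covering $\tilde P$ of $P$. Our main result, Theorem 4.2.1, states that if $S$ is a Kan complex with finitely many non-zero homotopy groups, then
$$\inf\{\operatorname{Lip}(g)\mid g:P\to R(S),\ g\simeq f\}=\inf\{\operatorname{Lip}(\Phi)\mid \Phi:\tilde P\to \operatorname{Prob}(G)\text{ equivariant}\}.$$
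Here $\operatorname{Prob}(G)\subseteq\ell_1(G)$ is the set of probability measures on $G$. The right-hand side involves neither the higher homotopy groups nor the combinatorics of $S$.

We begin in Section 2 with the definitions and the inequality $\ge$, which holds for every connected simplicial set.

In Section 3, we introduce weighted covers, which are multi-valued partitions of unity. The central step is Proposition 3.4.1. It allows us to remove homotopy from a weighted cover, and to order its sheets, at arbitrarily small cost.

We use this to prove the main result in Section 4. In Section 5, we derive consequences for spheres and hyperbolic manifolds, compare with the nerve used in UMAP, and state what remains open.

### 1.1 Earlier Work

To our knowledge, the question has not been considered before. The following results and ideas are the closest.

1. Jardine [10] studies the variant of the realization that is built from finite simplices, and shows that it depends only on the 1-skeleton. Drinfeld [4] puts a different metric on the geometric realization. Krishnan and Ogle [11] develop a Lipschitz homotopy theory of cubical sets in which bounded cohomology is representable. These works do not address optimal Lipschitz constants in a homotopy class.

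2. Our theorem is modelled on Gromov's mapping theorem [9, 7], by which the $\ell_1$-seminorm of a real homology class can be computed in the classifying space of the fundamental group. That theorem is proved by averaging real chains or cochains. It does not produce maps, and it does not see torsion or general homotopy classes. Equivariant maps into probability measures are Gromov's smoothing operators [9], see also [2]. The kernel in Example 5.1.4 comes from there.

3. The proof borrows several ideas.
   - For finite groups, Lemma 3.2.1 follows from results on substitutions [3]. Our argument is a finite form of the matching arguments of Ornstein, Rudolph and Weiss [14].
   - Lemma 3.3.1 averages over translates of a grid, as Federer and Fleming do [5]. It exploits the fact that sets of codimension 2 are negligible for $L^1$ gradients, compare White [18].
   - Completing an immersion of graphs to a covering is Stallings' proof of Marshall Hall's theorem [16].
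   - Refining a cover until its fiber powers lose their homotopy imitates the comparison of Čech and étale cohomology [1].

## 2 Metric Background

We assume that the reader knows the basic homotopy theory of simplicial sets [8]. We write $|S|$ for the geometric realization of $S$, and $[\sigma,t]$ for the point of a simplex $\sigma\in S_n$ with barycentric coordinates $t\in\Delta^n$.

A group $\Gamma$ is amenable if for every finite $\Lambda\subseteq\Gamma$ and every $\eta>0$ there is $\nu\in\operatorname{Prob}(\Gamma)$ with $\|\gamma\nu-\nu\|\le\eta$ for all $\gamma\in\Lambda$. This is Reiter's condition. By Følner's criterion, $\nu$ can then be taken uniform on a finite set. Virtually abelian groups are amenable.

Norms without a subscript are $\ell_1$ norms. For non-zero vectors $a,a'$ with non-negative entries, we will repeatedly use
$$\left\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\right\|\le\frac{\|a-a'\|+\big|\|a\|-\|a'\|\big|}{\|a\|}\le\frac{2\|a-a'\|}{\|a\|}.\tag{1}$$

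### 2.1 The Metric Realization with Unit Simplices

**Definition 2.1.1:** [17, Section 4.3] Let $S$ be a simplicial set. The space $R(S)$ is the classical metric realization of $S$ with the constant norm 1. Its underlying set is $|S|$. The distance $d(p,p')$ is the infimum of $\sum_i\|t_i-t_i'\|$ over all chains
$$p=[\sigma_1,t_1],\qquad[\sigma_i,t_i']=[\sigma_{i+1},t_{i+1}],\qquad[\sigma_m,t_m']=p'.$$

In Spivak's parametrization, every simplex has membership strength $1/e$. The identity $|S|\to R(S)$ is continuous. A map out of $R(S)$ is $\lambda$-Lipschitz as soon as it is $\lambda$-Lipschitz on every simplex.

**Lemma 2.1.2:** Distinct points of $R(S)$ have positive distance.

**Proof:** Let $p=[\sigma,t]$ with $\sigma\in S_n$. Draw $m+1$ elements of $[n]$ independently with law $t$, and sort them into a monotone map $\alpha:[m]\to[n]$. Let $\Sigma_m(p)\in\ell_1(S_m)$ be the law of $\alpha^*\sigma$. Sorting commutes with monotone maps, so $\Sigma_m$ is well defined. It is $(m+1)$-Lipschitz on every simplex, and hence on $R(S)$.

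It remains to recover $p$ from the measures $\Sigma_m(p)$. Take $\sigma$ non-degenerate and $t$ interior. Then $\sigma$ is the unique non-degenerate simplex of largest dimension that has positive mass for one of these measures. By the Eilenberg–Zilber lemma,
$$\Sigma_n(p)(\sigma)=(n+1)!\,t_0\cdots t_n,\qquad \Sigma_{n+1}(p)(s_i\sigma)=\tfrac12(n+2)!\,t_i\,t_0\cdots t_n.$$
The ratios of these numbers determine $t$. $\square$

**Lemma 2.1.3:** Let $S$ be connected, with fundamental group $G$ and universal covering $\tilde S$.

1. There is an equivariant non-expansive map $\mu:R(\tilde S)\to\operatorname{Prob}(G)$.
2. The map $R(\tilde S)\to R(S)$ is a principal $G$-covering and a local isometry.

**Proof:** Choose an equivariant map $\tilde S_0\to G$, and let $\mu(p)$ be the image of $\Sigma_0(p)$ under it. This proves 1.

The group $G$ acts freely and isometrically on $R(\tilde S)$. Chains can be lifted, so the images of $p$ and $p'$ in $R(S)$ have distance $\inf_\gamma d(p,\gamma p')$. Since $\mu(p)$ has finite support, we have $d(p,\gamma p)\ge2$ for all but finitely many $\gamma$. By Lemma 2.1.2, there is thus $r>0$ with $d(p,\gamma p)\ge4r$ for all $\gamma\ne1$. The translates of the open $r$-ball around $p$ are disjoint, and each maps isometrically onto the open $r$-ball around the image of $p$. $\square$

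### 2.2 Dilation and the Reiter Constant

From now on, $P$ is a compact length space, $S$ is a connected simplicial set with fundamental group $G$, and $f:P\to|S|$ is continuous. Let $\tilde P\to P$ be the pullback of $|\tilde S|\to|S|$. Local distances in $\tilde P$ are measured in $P$.

**Definition 2.2.1:**

- The **dilation** $\operatorname{dil}(f)$ is the infimum of the Lipschitz constants of the maps $P\to R(S)$ that are homotopic to $f$ in $R(S)$.
- The **Reiter constant** $h(f)$ is the infimum of all $\lambda$ for which there is an equivariant, locally $\lambda$-Lipschitz map $\Phi:\tilde P\to\operatorname{Prob}(G)$.

**Proposition 2.2.2:** We have $\operatorname{dil}(f)\ge h(f)$.

**Proof:** Let $g:P\to R(S)$ be $\lambda$-Lipschitz and homotopic to $f$. By Lemma 2.1.3 and the homotopy invariance of principal coverings, the pullback of $R(\tilde S)$ along $g$ is isomorphic to $\tilde P$. So $g$ lifts to an equivariant, locally $\lambda$-Lipschitz map $\tilde P\to R(\tilde S)$. We compose this lift with $\mu$. $\square$

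The next statement is the usual geometric form of Reiter's condition.

**Proposition 2.2.3:** The constant $h(f)$ is finite. It is zero if and only if $H=f_*(\pi_1P)$ is amenable.

**Proof:** Let $\tilde P_0$ be the component of $\tilde P$ with stabilizer $H$. It is a principal $H$-covering of $P$. Choose a finite Lipschitz partition of unity $(\chi_i)$ on $P$ and sections $s_i$ of $\tilde P_0$ near the supports. For $u\in\tilde P_0$ over $x$, write $u=\gamma_i s_i(x)$ and set $\Phi(u)=\sum_i\chi_i(x)\delta_{\gamma_i}$. This map extends equivariantly to $\tilde P$, so $h(f)<\infty$.

Choose a compact set $C\subseteq\tilde P_0$ whose interior maps onto $P$. The measures $\Phi(u)$ with $u\in C$ are supported in one finite set $\Lambda\subseteq H$. For $\nu\in\operatorname{Prob}(H)$, the convolution $\Phi*\nu$ is equivariant, and for $u,u'\in C$ we have
$$\|\Phi(u)*\nu-\Phi(u')*\nu\|\le\|\Phi(u)-\Phi(u')\|\cdot\max_{\gamma\in\Lambda}\|\gamma\nu-\nu\|.$$
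Thus $h(f)=0$ if $H$ is amenable.

Conversely, fix $u\in\tilde P_0$, and join it to each $\gamma u$ with $\gamma\in H$ by a path of finite length $l_\gamma$. Every equivariant, locally $\lambda$-Lipschitz $\Phi$ satisfies $\|\gamma\Phi(u)-\Phi(u)\|\le\lambda l_\gamma$. If $h(f)=0$, pushing $\Phi(u)$ forward along an $H$-equivariant map $G\to H$ verifies Reiter's condition. $\square$

## 3 Weighted Covers

To describe a point of $|S|$, we need a list of weights, an order on this list, and a simplex spanned by it. A map $\Phi$ as in Definition 2.2.1 only provides the weights. In this section, we split the weights into smaller ones, so that an order and a simplex can later be chosen in a locally constant way.

### 3.1 Slopes and Orders

**Definition 3.1.1:** A **weighted cover** of a compact metric space $X$ consists of a Hausdorff space $L$, a local homeomorphism $\rho:L\to X$, and a continuous function $\phi:L\to[0,1]$ with compact support $K$ whose sum over every fiber is 1.

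- A **chart** over an open set $U\subseteq X$ is a finite family of sections $s_i:U\to L$ with disjoint images that cover $K\cap\rho^{-1}U$.
- The cover has **slope at most $\lambda$** if every point has a chart on which $y\mapsto(\phi(s_iy))_i$ is $\lambda$-Lipschitz.
- The cover is **ordered** if the fibers $K_x$ carry total orders such that the relation $<$ is open in $K\times_XK$.

Since $K$ is compact and $L$ is Hausdorff, every point has a chart, and the cardinalities of the fibers $K_x$ are bounded. After shrinking a chart at $x$ and discarding sections, we can assume that all its sections pass through $K_x$. The space $K$ is metrizable, as it is compact, Hausdorff and locally metrizable.

The **product** of two weighted covers is $L\times_XL'$ with the weight $\phi(u)\phi'(u')$. Its support lies in $K\times_XK'$. Its slope is at most the sum of the two slopes, because $\|a\otimes b-a'\otimes b'\|\le\|a-a'\|+\|b-b'\|$ for probability vectors.

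**Lemma 3.1.2:** For every $\lambda>h(f)$, there is a weight on $\tilde P$ that makes $\tilde P\to P$ a weighted cover of slope at most $\lambda$.

**Proof:** Let $\Phi$ be equivariant and locally $\lambda'$-Lipschitz with $\lambda'<\lambda$. For $\eta>0$, write $\Phi=a+b$, where $b=\min(\Phi,\eta)$ in each coordinate. Choose a compact set $C\subseteq\tilde P$ that maps onto $P$. Since $\Phi(C)$ is compact in $\ell_1(G)$, the vectors $a(u)$ with $u\in C$ are supported in one finite set $\Lambda$. For the same reason, $\|a(u)\|\to1$ uniformly as $\eta\to0$. We have
$$\|a(u)-a(u')\|+\big|\|a(u)\|-\|a(u')\|\big|\le\|a(u)-a(u')\|+\|b(u)-b(u')\|=\|\Phi(u)-\Phi(u')\|.$$
By (1), the equivariant map $\Phi'=a/\|a\|$ is locally $\lambda$-Lipschitz for small $\eta$. Set $\phi(u)=\Phi'(u)(1)$. Then $\phi(\gamma^{-1}u)=\Phi'(u)(\gamma)$, which gives the fiber sums and the slope. The support of $\phi$ lies in $\Lambda^{-1}C$. $\square$

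### 3.2 Ordered Covers of Graphs

A covering with non-trivial finite monodromy cannot be ordered. We will get around this by repeating its sheets along a word that is almost invariant under translation.

**Lemma 3.2.1:** Let $\Gamma$ be amenable, let $\Lambda\subseteq\Gamma$ be finite, and let $\eta>0$. There is a word $w_1\cdots w_m$ with letters in $\Gamma$ that has the following property. For every $\gamma\in\Lambda$, there is a strictly increasing partial map $\theta_\gamma$ from $\{1,\dots,m\}$ to itself, defined on at least $(1-\eta)m$ positions, with
$$w_{\theta_\gamma(i)}=\gamma w_i.$$

**Proof:** 1. Suppose first that $\Gamma=\{\gamma_1,\dots,\gamma_r\}$ is finite. For words $v,v'$ of equal length, let $\bar f(v,v')$ be the proportion of letters of $v$ outside a longest common subsequence. Put $\beta(v)=\max_\gamma\bar f(v,\gamma v)$, where $\gamma$ acts on every letter. Any two translates of $v$ satisfy $\bar f\le\beta(v)$.

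Consider the concatenation $V=(\gamma_1v)\cdots(\gamma_rv)$. A translate $\gamma V$ consists of the same $r$ blocks in another order. So some cyclic rotation $V'$ of its blocks begins with $\gamma_1v$. Comparing block by block gives $\bar f(V,V')\le(1-1/r)\beta(v)$. The $n$-fold repetition $(\gamma V)^n$ contains $(V')^{n-1}$, and therefore
$$\beta(V^n)\le(1-1/r)\,\beta(v)+1/n.$$
Iterating this with large $n$ yields a word with $\beta\le\eta/2$ in which all elements of $\Gamma$ occur equally often.

2. In general, choose a non-empty finite set $B\subseteq\Gamma$ with $|\gamma B\cap B|\ge(1-\eta/2)|B|$ for all $\gamma\in\Lambda$. Choose permutations $\bar\gamma$ of $B$ with $\bar\gamma b=\gamma b$ whenever $\gamma b\in B$. Let $v$ be the word from 1. for the symmetric group of $B$. Fix $b_0\in B$ and set $w_i=v_i(b_0)$.

A longest common subsequence of $\bar\gamma v$ and $v$ gives an increasing partial map $\theta$ with $w_{\theta(i)}=\bar\gamma w_i$, defined on at least $(1-\eta/2)m$ positions. The letters $w_i$ are equidistributed on $B$, so at most $\eta m/2$ positions have $\bar\gamma w_i\ne\gamma w_i$. We remove these from the domain. $\square$

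**Lemma 3.2.2:** Let $T$ be a finite graph with edges of length 1, and let $\tilde T\to T$ be a principal covering with amenable group $\Gamma$. Then $T$ has ordered weighted covers $M\to T$ of arbitrarily small slope that factor through $\tilde T$.

**Proof:** Let $\Gamma$ act on the right. Orient the edges and choose a lift $\tilde z$ of every vertex $z$. For an edge $e$ from $z$ to $z'$, there is $\gamma_e\in\Gamma$ such that, for all $w\in\Gamma$, the lift of $e$ starting at $\tilde zw$ ends at $\tilde z'\gamma_ew$. Apply Lemma 3.2.1 to the elements $\gamma_e$ and some $\eta<1$, and write $\theta_e=\theta_{\gamma_e}$.

The space $M$ has vertices $(z,i)$ for $1\le i\le m$. Over an edge $e\cong[0,1]$ from $z$ to $z'$, it has

- a copy of $e$ from $(z,i)$ to $(z',\theta_e(i))$ for each $i$ in the domain of $\theta_e$,
- a copy of $[0,\frac12)$ attached to $(z,i)$ for each $i$ outside the domain,
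- a copy of $(\frac12,1]$ attached to $(z',i)$ for each $i$ outside the image.

Then $M$ is Hausdorff and $M\to T$ is a local homeomorphism. The assignment $(z,i)\mapsto\tilde zw_i$ extends to a map $M\to\tilde T$ over $T$. Over each half of an edge, we order the sheets by their index at the adjacent vertex. The two orders agree at the midpoint, because $\theta_e$ is increasing.

Give the vertices and the full edges the weight $1/m$. On each half-edge, let the weight fall linearly to zero at distance $1/3$ from its vertex and remain zero. The vector of weights is locally $3\eta$-Lipschitz, and its sum is at least $1-\eta$. After dividing by this sum, the slope is at most $6\eta/(1-\eta)$ by (1). $\square$

### 3.3 Thin Partitions of Unity

We next cover $P$ by sets that look like graphs at a prescribed scale $\delta$. It is essential that the slope $\varepsilon$ can be prescribed independently of $\delta$.

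**Lemma 3.3.1:** Let $\delta,\varepsilon>0$. There are a finite partition of unity $(\chi_\alpha)$ on $P$ and compact neighborhoods $P_\alpha$ of the supports of the $\chi_\alpha$ such that

1. the map $x\mapsto(\chi_\alpha(x))_\alpha$ is locally $\varepsilon$-Lipschitz,
2. each $P_\alpha$ has a finite cover by relatively open sets of diameter at most $\delta$, no three of which meet.

**Proof:** Let $x_1,\dots,x_D$ be a $\delta/4$-net in $P$ with $D\ge2$, and define $\xi:P\to\mathbb R^D$ by $\xi_i(x)=4d(x,x_i)/\delta$. If $\|\xi(x)-\xi(y)\|_\infty\le2$, then $d(x,y)\le\delta$, as one sees by choosing $x_i$ within $\delta/4$ of $x$.

Let $q\ge2$ be an integer, and let $\alpha$ range over $\{0,\frac1q,\dots,\frac{q-1}q\}^D$. Let $r_\alpha(x)$ be the second smallest of the $D$ numbers $\operatorname{dist}(\xi_i(x)-\alpha_i,\mathbb Z)$, counted with multiplicity. The function $r_\alpha$ is $4/\delta$-Lipschitz. We set
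$$P_\alpha=\{r_\alpha\ge1/q\},\qquad\psi_\alpha=\min\big(1,\max(0,qr_\alpha-2)\big).$$
Then $P_\alpha$ is a compact neighborhood of the support of $\psi_\alpha$.

For 2., we cover $P_\alpha$ by the preimages under $\xi$ of the open cubes
$$\prod_i\big(z_i+\alpha_i-\tfrac1q,\ z_i+\alpha_i+1+\tfrac1q\big),\qquad z\in\mathbb Z^D.$$
These cubes have side length at most 2. At a point of $P_\alpha$, at most one coordinate $\xi_i$ has distance less than $1/q$ from $\alpha_i+\mathbb Z$. So the point lies in at most two of the preimages.

For 1., fix $x\in P$. The proportion of indices $\alpha$ with $r_\alpha(x)\le3/q$ is at most $C/q^2$, where $C=49\binom D2$. For all other indices, $\psi_\alpha=1$ near $x$. Each $\psi_\alpha$ is $4q/\delta$-Lipschitz. So near $x$, the vector $q^{-D}(\psi_\alpha)_\alpha$ is $4C/(\delta q)$-Lipschitz and has norm at least $1-C/q^2$. For large $q$, its normalization $(\chi_\alpha)$ satisfies 1. by (1). $\square$

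### 3.4 Refinement

We now combine the previous two subsections. Later, $E$ will be a fiber power of the support of a given weighted cover.

**Proposition 3.4.1:** Let $E$ be a compact metric space and let $e:E\to P$ be continuous and locally injective. Let $a:E\to Y$ be continuous, where $Y$ has the homotopy type of a CW complex and all its components have abelian fundamental groups. For every $\varepsilon>0$, there is an ordered weighted cover of $P$ of slope at most $\varepsilon$ whose support $Q$ satisfies:

1. The composite $E\times_PQ\to E\to Y$ is homotopic to a locally constant map.
2. There is a locally constant function $\ell:E\times_PQ\to\mathbb N$ with $\ell(u,v)\ne\ell(u',v)$ whenever $u\ne u'$.

**Proof:** We may assume that $Y$ is a simplicial complex.

*Step 1: choice of the scale.* Choose $r>0$ such that $e$ is injective on sets of diameter at most $r$. Choose $0<\eta<r/2$ such that $a$ maps every set of diameter at most $\eta$ into the open star of a vertex. The set of pairs with $\eta\le d_E(u,u')\le r$ is compact. Hence there is $\delta>0$ such that
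$$d(eu,eu')\le\delta\quad\Longrightarrow\quad d_E(u,u')<\eta\ \text{ or }\ d_E(u,u')>r.$$
If $W\subseteq P$ has diameter at most $\delta$, then $d_E(u,u')<\eta$ is an equivalence relation on $e^{-1}W$. We call its classes the *plaques* over $W$. They have diameter at most $\eta$ and mutual distances at least $r$. In particular, they are finite in number and relatively open, and $e$ is injective on each.

Apply Lemma 3.3.1 with $\delta$ and $\varepsilon/2$. In Steps 2 and 3, we fix one index $\alpha$.

*Step 2: passage to graphs.* Let $T$ be the nerve of the cover of $P_\alpha$ from Lemma 3.3.1. Let $T'$ be the nerve of the cover of $e^{-1}P_\alpha$ by the plaques over its members. Both nerves are finite graphs. A Lipschitz partition of unity subordinate to the cover of $P_\alpha$, together with its pullback to the plaques, gives maps
$$\kappa:P_\alpha\to T,\qquad\kappa':e^{-1}P_\alpha\to T'.$$
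These commute with $e$ and the projection $T'\to T$. The map $\kappa$ is locally Lipschitz with a uniform constant, and $\kappa'$ is injective on each fiber of $e$.

For each plaque, choose a vertex of $Y$ whose open star contains its image under $a$. This defines a simplicial map $\bar a:T'\to Y$. The point $\bar a\kappa'(u)$ lies in the smallest closed simplex containing $a(u)$. So $\bar a\kappa'\simeq a$ on $e^{-1}P_\alpha$.

*Step 3: an amenable covering.* A plaque over $W$ meets at most one plaque over $W'$, because its diameter is less than $r$. So over each edge of $T$, the edges of $T'$ form a partial bijection between two vertex fibers. We add vertices until all vertex fibers have the same positive size, and we extend the partial bijections to bijections. This embeds $T'$ in a finite covering $T''\to T$.

On each component of $T$, let $N$ be the kernel of the monodromy of $T''$, and let $\tilde T$ be the covering that belongs to the commutator subgroup $[N,N]$. It is principal, with a virtually abelian group. It has two properties.

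(a) The covering $T''\times_T\tilde T\to\tilde T$ is trivial, since $[N,N]\subseteq N$. We number its sheets.

(b) The composite $T'\times_T\tilde T\to T'\to Y$ is homotopic to a locally constant map.

To prove (b), take a loop in the graph $T'\times_T\tilde T$. Its image in $T$ is homotopic to a product of commutators of elements of $N$, and all lifts of elements of $N$ to $T''$ are closed. So its image in $T''$ is null-homologous. The map $H_1(T')\to H_1(T'')$ is injective, as $T'$ is a subgraph of $T''$. Hence the image of the loop in $Y$ is null-homologous, and therefore null-homotopic by the assumption on $Y$. A map from a connected graph that kills all loops is null-homotopic.

*Step 4: assembly.* We now restore the index $\alpha$. Lemma 3.2.2, applied to each component of $T_\alpha$, provides an ordered weighted cover $(M_\alpha,\phi_\alpha)$ of $T_\alpha$ that factors through $\tilde T_\alpha$. We choose its slope so small that its product with the Lipschitz constant of $\kappa_\alpha$ is at most $\varepsilon/2$. Set
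$$L=\coprod_\alpha\ \operatorname{int}(P_\alpha)\times_{T_\alpha}M_\alpha,\qquad\phi(x,y)=\chi_\alpha(x)\,\phi_\alpha(y).$$
This is a weighted cover of $P$ of slope at most $\varepsilon/2+\varepsilon/2$. We order its fibers first by a fixed order of the indices $\alpha$, and then by the order of $M_\alpha$.

The space $E\times_PQ$ splits into open and closed pieces indexed by $\alpha$. The maps $\kappa'_\alpha$ and $M_\alpha\to\tilde T_\alpha$ send the piece with index $\alpha$ to $T'_\alpha\times_{T_\alpha}\tilde T_\alpha$. Claim 1 follows from $a\simeq\bar a\kappa'$ and (b). For claim 2, let $\ell$ be the number of the sheet from (a), and recall that $\kappa'_\alpha$ is injective on fibers. $\square$

## 4 The Dilation of a Homotopy Class

We now turn weighted covers into Lipschitz maps. Every finite tuple of sheets over a point has to span a simplex of $S$ that depends on the tuple in a locally constant way. We will arrange this one dimension at a time.

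### 4.1 Straight Maps

Let $K$ be the support of a weighted cover of $P$. We write $K_k$ for its $(k+1)$-fold fiber power over $P$. This is a compact metrizable space, and $K_k\to P$ is locally injective. Let $\mathcal NK$ be the quotient of $\coprod_kK_k\times\Delta^k$ in which an entry of a tuple may be deleted when its barycentric coordinate is zero. It has a projection $\rho:\mathcal NK\to P$.

**Definition 4.1.1:** A continuous map $F:\mathcal NK\to|S|$ is **straight in degree $k$** if there is a locally constant map $c:K_k\to S_k$ with $F[u,t]=[c(u),t]$ for all $u\in K_k$ and $t\in\Delta^k$.

A simplex is determined by its map $\Delta^k\to|S|$. So the maps $c$ are unique and commute with taking faces.

**Lemma 4.1.2:** Suppose that the cover is ordered and has slope at most $\lambda$, and that the fibers of $K$ have at most $n+1$ points. Let $F\simeq f\rho$ be straight in all degrees up to $n$. Then $f$ is homotopic in $|S|$ to a continuous map $g$ with the following property:

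$(*)$ Every point of $P$ has a neighborhood on which $g(y)=[\sigma,t(y)]$ for a fixed simplex $\sigma$ and a $\lambda$-Lipschitz map $t$.

In particular, $g:P\to R(S)$ is $\lambda$-Lipschitz.

**Proof:** For $x\in P$ with $K_x=\{u_0<\dots<u_k\}$, set
$$\iota(x)=\big[(u_0,\dots,u_k),(\phi(u_0),\dots,\phi(u_k))\big]\in\mathcal NK.$$
Choose a chart $s_0,\dots,s_k$ over a neighborhood $U$ of $x$ with $s_i(x)=u_i$, on which the slope bound holds. For non-empty $A\subseteq[k]$, let $C_A$ be the set of $y\in U$ with $s_i(y)\in K$ for $i\in A$ and $\phi(s_iy)=0$ for $i\notin A$. These finitely many closed subsets cover $U$.

The order is an open relation and $c$ is locally constant. So after shrinking $U$, the following holds for all $A$ and all $y\in C_A$. The tuple $(s_iy)_{i\in A}$ is increasing, and $c$ sends it to the face of $\sigma=c(u_0,\dots,u_k)$ spanned by $A$. On $C_A$, we therefore have
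$$\iota(y)=\big[(s_iy)_{i\in A},(\phi(s_iy))_{i\in A}\big],\qquad F\iota(y)=\big[\sigma,(\phi(s_iy))_{i\in[k]}\big].$$
The first formula shows that $\iota$ is a continuous section of $\rho$. Hence $g=F\iota$ is homotopic to $f\rho\iota=f$. The second formula is $(*)$. Finally, a locally $\lambda$-Lipschitz map on a length space is $\lambda$-Lipschitz. $\square$

We next describe the obstruction to straightness. For a simplicial map $b:\partial\Delta[k]\to S$, let $\operatorname{Fill}(b)$ be the space of continuous maps $\Delta^k\to|S|$ that extend $|b|$. For $k=0$, this is $|S|$.

For $k\ge1$, it is a fiber of the fibration $|S|^{\Delta^k}\to|S|^{\partial\Delta^k}$. If it is non-empty, it is therefore homotopy equivalent to the loop space $\Omega^k|S|$. This loop space has the homotopy type of a CW complex [13], and its components have abelian fundamental groups.

Suppose that $F$ is straight in all degrees below $k$. For $u\in K_k$, the boundary of the map $F[u,-]$ is the realization of a simplicial map $b(u)$, which depends on $u$ in a locally constant way. We obtain the continuous **obstruction map**
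$$a_k:K_k\to Y_k=\coprod_b\operatorname{Fill}(b),\qquad u\mapsto F[u,-].$$

**Lemma 4.1.3:** Let $S$ be a Kan complex and let $F$ be straight in all degrees below $k$. If $a_k$ is homotopic to a locally constant map, then $F$ is homotopic to a map that is straight in all degrees up to $k$.

**Proof:** A Kan complex is a strong deformation retract of the singular complex of its realization [8, Chapter I]. So every path component of $\operatorname{Fill}(b)$ contains the realization of a $k$-simplex of $S$. Thus $a_k$ is homotopic to a locally constant map whose values are such simplices.

This is a homotopy of $F$ on $K_k\times\Delta^k$ that is stationary on $K_k\times\partial\Delta^k$. We keep $F$ fixed in lower degrees. The pairs $(K_l\times\Delta^l,K_l\times\partial\Delta^l)$ have the homotopy extension property, so the homotopy extends inductively over the degrees $l>k$. $\square$

### 4.2 The Main Result

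**Theorem 4.2.1:** Let $S$ be a connected Kan complex with finitely many non-zero homotopy groups. For every compact length space $P$ and every continuous map $f:P\to|S|$, we have
$$\operatorname{dil}(f)=h(f).$$
More precisely, for every $\lambda>h(f)$, the map $f$ is homotopic already in $|S|$ to a map with property $(*)$.

**Proof:** By Proposition 2.2.2, it suffices to prove the second statement. Choose $j\ge1$ with $\pi_iS=0$ for $i>j$, and choose $\varepsilon>0$ with $h(f)+(j+3)\varepsilon\le\lambda$. We start with the support $K\subseteq\tilde P$ of a weighted cover of slope at most $h(f)+\varepsilon$ from Lemma 3.1.2, and with $F=f\rho$.

To *refine by* another weighted cover with support $Q$ means to pass to the product cover, with support $K'\subseteq K\times_PQ$, and to compose $F$ with $\mathcal NK'\to\mathcal NK$. This preserves the relation $F\simeq f\rho$ and straightness in each degree.

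1. *Degrees $k=0,\dots,j$.* Suppose that $F$ is straight in all degrees below $k$. If $k\ge1$, apply Proposition 3.4.1 to $E=K_k$ and the map $a_k$. If $k=0$, then $a_0$ factors through the canonical map $K\subseteq\tilde P\to|\tilde S|$. In this case, we apply the proposition to that map, whose target is simply connected.

   Refine by the resulting cover. The new obstruction map factors as
   $$K'_k\to K_k\times_PQ\to K_k\to Y_k,$$
   where the first arrow keeps the $Q$-coordinate of the first entry. So it is homotopic to a locally constant map. By Lemma 4.1.3, we can make $F$ straight in all degrees up to $k$.

2. *The order.* Apply Proposition 3.4.1 once more, with $E$ the current support $K$ and $Y$ a point, and refine. Order the fibers of the new support by declaring $(u,v)<(u',v')$ if $v<v'$, or if $v=v'$ and $\ell(u,v)<\ell(u',v)$. These are total orders. The relation is open, because the order of $Q$ and the diagonal are open in $Q\times_PQ$, and $\ell$ is locally constant.

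3. *Degrees $k>j$.* Now $\Omega^k|S|$ is contractible. So $Y_k$ is a disjoint union of contractible spaces, and every map into it is homotopic to a locally constant map. By Lemma 4.1.3, we can make $F$ straight up to any given degree without refining again.

We have refined $j+2$ times, so the final ordered cover has slope at most $\lambda$. The claim follows from Lemma 4.1.2. $\square$

## 5 How Small Is a Hole?

We first apply Theorem 4.2.1 in several cases. We then discuss its hypotheses and its relation to UMAP.

### 5.1 Consequences

Together with Proposition 2.2.3, the theorem characterizes the homotopy classes that have no size at all.

**Corollary 5.1.1:** In the situation of Theorem 4.2.1, the map $f$ is homotopic to maps with arbitrarily small Lipschitz constant if and only if $f_*(\pi_1P)$ is amenable. This applies to every map from a round sphere of positive dimension, and to every map into a Kan complex $K(A,n)$ with $A$ abelian and $n\ge1$.

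We can also fix the space and vary the simplicial set. Let $P$ be a finite connected complex with a length metric that induces its topology. We write $h(P)$ for the Reiter constant defined by the universal covering of $P$.

**Corollary 5.1.2:** Fix $j\ge1$. Consider all connected simplicial sets $S$ and all continuous maps $g:P\to|S|$ that induce isomorphisms on $\pi_1,\dots,\pi_j$. The infimum of the Lipschitz constants of the maps $g:P\to R(S)$ equals $h(P)$. In particular, it does not depend on $j$, and it vanishes if and only if $\pi_1P$ is amenable.

**Proof:** Every such $g$ has $h(g)=h(P)$, so Proposition 2.2.2 gives the lower bound. For the upper bound, apply Theorem 4.2.1 to the singular complex of the $j$th Postnikov section of $P$. $\square$

For spheres, we can drop the assumption on the homotopy groups if we allow multiples.

**Corollary 5.1.3:** Let $S$ be any connected Kan complex, let $x\in\pi_n|S|$ with $n\ge2$, and let $\varepsilon>0$. Then some multiple $kx$ with $k\ne0$ is freely homotopic to an $\varepsilon$-Lipschitz map from the round sphere $\mathbb S^n$ to $R(S)$. If $x$ has infinite order, $S$ thus contains essential spheres with arbitrarily small Lipschitz constant.

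**Proof:** Let $Z$ be the mapping telescope of self-maps of $\mathbb S^n$ of degrees $2,3,4,\dots$. This is the rational sphere, and $\pi_iZ=0$ for $i>2n-1$ [6]. Apply Theorem 4.2.1 to the singular complex of $Z$ and the class of the first sphere. We obtain an essential map $g$ that satisfies $(*)$ with $\lambda=\varepsilon$.

By compactness, finitely many simplices $\sigma$ suffice in $(*)$. They lie in the singular complex $S'$ of a finite part of the telescope, and $|S'|\simeq\mathbb S^n$. The map $g:\mathbb S^n\to|S'|$ is essential, so it has a degree $k\ne0$. Since $S$ is a Kan complex, $x$ is represented by a simplicial map $S'\to S$. Composing with a simplicial map preserves $(*)$. $\square$

In the non-amenable case, the constant can sometimes be computed exactly.

**Example 5.1.4:** Let $P=G\backslash\mathbb H^n$ be a closed manifold of curvature $-1$. Let $c_n$ be the mean of $|v_1|$ over the Euclidean unit sphere in $\mathbb R^n$. Then
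$$h(P)=(n-1)\,c_n.$$
As $P$ is aspherical, this is the dilation of every homotopy equivalence from $P$ to the realization of a Kan complex. It equals $2/\pi$ for $n=2$ and $1$ for $n=3$.

**Proof:** Let $\lambda>h(P)$, and let $\phi$ be the weight on $\mathbb H^n$ from Lemma 3.1.2. For almost every $x\in P$ and every unit tangent vector $v$ at $x$, we have $\sum_{u\mapsto x}|d\phi_u(v)|\le\lambda$. Averaging over $v$ and integrating over $P$ gives
$$c_n\int|\nabla\phi|\le\lambda\operatorname{vol}(P)=\lambda\int\phi.$$
A Busemann function has gradient of length 1 and Laplacian $n-1$. Integration by parts therefore gives $(n-1)\int\phi\le\int|\nabla\phi|$. So $\lambda\ge(n-1)c_n$.

Conversely, let $s>n-1$, and let $p_u$ be the probability density on $\mathbb H^n$ proportional to $e^{-s\,d(u,\cdot)}$. By rotational symmetry, the derivative of $u\mapsto p_u$ in any unit direction has $L^1$ norm $sc_n$. For a Borel fundamental domain $B$, the map $\Phi(u)(\gamma)=\int_{\gamma B}p_u$ is then equivariant and $sc_n$-Lipschitz. $\square$

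### 5.2 Discussion

The simplicial sets that UMAP starts from behave differently. A level set of the finite singular nerve of a finite metric space $X$ consists of all tuples of points with diameter at most some $r$ [17, Section 4.5]. In particular, its simplices are determined by their vertices.

**Proposition 5.2.1:** Let $S$ be such a level set. Every continuous map $g:P\to|S|$ whose image has diameter less than 2 in $R(S)$ is null-homotopic.

**Proof:** The non-expansive map $\Sigma_0$ from Lemma 2.1.2 sends $|S|$ onto the Vietoris–Rips complex $V\subseteq\ell_1(X)$. A total order on $X$ gives a section $V\to|S|$, which is a weak equivalence by [10, Theorem 16]. So $\Sigma_0:|S|\to V$ is a homotopy equivalence.

Let $a=\Sigma_0g$ and fix $x_0\in P$. Since $\|a(x)-a(x_0)\|<2$, the coordinatewise minimum of $a(x)$ and $a(x_0)$ is non-zero. Its normalization $b(x)$ is continuous in $x$ and is supported within both supports. The linear homotopies from $a$ to $b$ and from $b$ to the constant $a(x_0)$ therefore stay in $V$. $\square$

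We close with three comments.

1. By Proposition 5.2.1, the Kan condition cannot be omitted from Theorem 4.2.1. For example, a level set with the homotopy type of a circle has no short essential loops. Our results concern the realization functor, and we make no claim about the output of the UMAP algorithm.

2. If the sizes of the simplices vary in an interval $[a,b]$ with $a>0$, the metric lies between $a$ and $b$ times that of $R(S)$. The dilation in Theorem 4.2.1 then lies between $a\,h(f)$ and $b\,h(f)$, and Corollary 5.1.1 is unchanged. So for these fuzzy simplicial sets, bounds on the membership strengths force a homotopy class to have positive size exactly when the image of its fundamental group is non-amenable.

3. We do not know whether Theorem 4.2.1 holds for Kan complexes with infinitely many non-zero homotopy groups. Every refinement creates simplices of higher dimension, and our induction ends only because the obstructions eventually vanish. Without this assumption, we have proved the lower bound in Proposition 2.2.2 and the statement about multiples in Corollary 5.1.3. A first open case is that of maps of degree one from $\mathbb S^2$ to the realization of its singular complex.
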